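\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Newt}{Newt}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pop}{Pop}

\title{Unique Factorization for Parallel Decision Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
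\maketitle

\begin{abstract}
Wiring decision components in parallel adds their rewards, and the resulting system can have exact state abstractions even when no component has one. This paper determines where these abstractions come from. We consider finite policy-closed components whose minimal quotient is irreducible, is aperiodic, and has no two equal transition rows, and we prove three results. First, up to bisimilarity and a constant shift of the reward, every such component is a parallel product of primes in exactly one way. Second, each prime is a series loop carrying one independent token per station, and the coarsest abstraction of any product of primes counts the tokens. Third, this abstraction is generated by the abstractions of two-component subproducts, so it can be computed in time polynomial in the sizes of the components. The third result extends to separately controlled MDPs and to all irreducible continuous-time reward chains. If any one of the three hypotheses is removed, deciding whether a product has a nontrivial abstraction becomes NP-hard. The proofs rest on a rigidity theorem for finite affine Markov chains in arbitrary dimension, obtained by packing Newton polytopes.
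\end{abstract}

\section{Introduction}
\label{sec:intro}

Large decision systems are often built by running small ones side by side and adding their rewards. They are then reduced by merging states that no observation of the reward can separate \citep{larsen,givan}. The feedback semantics of Zhang \citep{zhang} treats both operations: parallel wiring adds values, and a reward-preserving homomorphism preserves them. We ask how the two interact. \emph{Which exact abstractions does parallel wiring create?}

Some are easy to see. Two copies of one component can be exchanged. Less visibly, two different components may be reduced forms of $\sM\otimes\sN$ and $\sN\otimes\sM'$, and then the hidden copies of $\sN$ can be exchanged. Others arise from arithmetic. If three fair coins pay $1$, $2$ and $3$ and are tossed afresh at every step, then no pair of them can be reduced, but the triple can, because $1+2=3$. Finding such coincidences is a subset-sum problem.

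We show that, for ergodic components, the arithmetic mechanism needs two inequivalent states with \emph{exactly} the same next-state law. In the absence of such states, every component has well-defined prime factors, and every abstraction created by wiring comes from exchanging interchangeable parts of those factors. No genericity is assumed of the rewards or of the spectra, and the transition matrices may be singular.

Earlier work shows that the familiar reductions are sound. Lumping can be performed component by component \citep{buchholz,hillston}, and symmetries can be factored out \citep{ravindran,knp}. Our results show that these reductions are also complete, once they are applied to the tokens of the prime factors. Minimization of general factored MDPs is studied in \citep{givan,guo} and is computationally hard. Chen and Peng \citep{chenpeng} characterize when values decompose along a given product of state spaces, whereas here the product structure has to be found. Unique parallel decomposition is classical for finite and for normed processes \citep{milner,luttik}, where it also gives fast equivalence tests \citep{hjm}. Those proofs use a measure of the time to termination, which an ergodic process lacks. McKenzie's theorem on direct products of connected nonbipartite graphs \citep{mckenzie} has similar hypotheses, but it concerns isomorphism, with no quotient taken after the product. We know of no earlier factorization theorem for reward processes modulo bisimilarity.

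We prove the following.

\begin{itemize}
\item \textbf{Rigidity.} An ergodic affine chain with distinct rows on a finite subset of a lattice is a population of independent tokens (Theorem~\ref{thm:rigid}). The closest result is the continuous-time classification of Kr\"uhner and Larsson \citep{kl} in dimensions one and two.
\item \textbf{Unique factorization.} The components described above form a free commutative monoid, which is closed under taking arbitrary finite factors (Theorem~\ref{thm:ufd}).
\item \textbf{Completeness of counting.} The coarsest abstraction of a product records token counts, which gives an exact formula for its size (Theorem~\ref{thm:count}).
\item \textbf{Pairwise generation.} This abstraction is determined by pairs of components and is computable in polynomial time (Theorem~\ref{thm:pair} and Corollary~\ref{cor:alg}). The same holds with controls and in continuous time.
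\item \textbf{Sharpness.} Pairwise generation fails, already for two-state components, when any one hypothesis is dropped (Proposition~\ref{prop:coins}).
\end{itemize}

Section~\ref{sec:background} explains the ideas of the argument and Section~\ref{sec:prelim} sets up the algebra. Section~\ref{sec:rigid} states the rigidity theorem, from which Sections~\ref{sec:ufd} and~\ref{sec:pair} derive factorization and pairwise generation. Sections~\ref{sec:ext}--\ref{sec:examples} contain extensions, limitations and examples. Appendix~\ref{app} contains the proofs.

\section{Background and Motivation}
\label{sec:background}

Three ideas organize the argument.

\textbf{Sumset principle.} Under parallel wiring, bisimilarity classes can be added, and they embed in a torsion-free abelian group. A minimal component is then a finite subset of this group, and the minimal quotient of a product is a sumset. An abstraction created by wiring is an additive coincidence in the sumset.

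\textbf{Polynomial principle.} When classes add, the generating functions of their next-state laws multiply. Each additive coincidence therefore forces polynomials to factor, as in the classical analysis of nonstandard dice \citep{gallian}. The difference here is that the exponents of the polynomials are themselves states, so the constraint is imposed again at every step.

\textbf{Packing principle.} Factorizations of polynomials give Minkowski decompositions of Newton polytopes. We fit the largest possible number of summands inside the convex hull of the state set; this number is the Minkowski length of Soprunov and Soprunova \citep{soprunov}. Distinct rows will prevent the dynamics from destroying a summand, and maximality prevents it from splitting one. Ergodicity then makes the summands fill the hull. They are the tokens.

An invertible transition matrix of the kind considered below defines an automorphism of a projective toric variety. In that case the conclusion is suggested by the theory of such automorphisms \citep{bruns}, and by the fact that homogeneous projective toric varieties are products of projective spaces \citep{arzhantsev}. Our proof uses neither result and does not need invertibility.

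\section{Preliminaries}
\label{sec:prelim}

This section defines the monoid of components and represents its elements as finite subsets of a group. All state and action sets are finite and nonempty. The discount factor has no effect on homomorphisms and is omitted.

\subsection{Parallel wiring and exact abstraction}

An MDP over an action set $\cA$ is a triple $\sM=(S,P,r)$ with transition laws $P(\cdot\mid s,\alpha)$ and real rewards $r(s,\alpha)$. A \emph{component} is an MDP with a single action, as obtained by closing the action wire with a policy. As in \citep[Section~6]{zhang}, a \emph{homomorphism} is a surjection $\phi:S\to\widehat S$ satisfying
\[
\widehat r(\phi(s),\alpha)=r(s,\alpha),
\qquad
\phi_\#P(\cdot\mid s,\alpha)=\widehat P(\cdot\mid\phi(s),\alpha).
\]
Two states are \emph{bisimilar}, written $s\sim t$, if some homomorphism identifies them. States of different MDPs are compared in the disjoint union. We use the standard facts that partition refinement computes $\sim$ in polynomial time, and that the quotient by $\sim$ is a homomorphic image \citep{larsen,givan}. This quotient is denoted $\min\sM$, and $\sM$ is \emph{minimal} if $\sim$ is equality.

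The parallel product $\sM\otimes\sM'$ has state set $S\times S'$, transition laws $P(\cdot\mid s,\alpha)\otimes P'(\cdot\mid s',\alpha)$, and rewards $r(s,\alpha)+r'(s',\alpha)$.

\begin{definition}[Equivalence and primes]
For components, write $\sM\approx\sN$ if $\min\sM$ and $\min\sN$ become isomorphic after a constant is added to one of the rewards. A component is \emph{trivial} if it is equivalent to a one-state component. If $\sM\approx\sN\otimes\sN'$, then $\sN$ is a \emph{factor} of $\sM$. A nontrivial component is \emph{prime} if it is not equivalent to a product of two nontrivial components.
\end{definition}

A product of homomorphisms is a homomorphism, so $\otimes$ makes the $\approx$-classes a commutative monoid.

A stochastic matrix is \emph{primitive} if it is irreducible and aperiodic, that is, if all its large powers are positive. It is \emph{twin-free} if its rows are pairwise distinct.

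\begin{definition}[Retentive component]
A component $\sM$ is \emph{retentive} if the transition matrix of $\min\sM$ is primitive and twin-free.
\end{definition}

Twin-freeness excludes only pairs of classes that differ in their immediate reward and in nothing else.

\begin{lemma}[A sufficient condition]
\label{lem:invertible}
A component with a primitive invertible transition matrix is retentive, whatever its reward.
\end{lemma}

\subsection{The group of behaviours}

Let $G$ be a torsion-free abelian group. The group algebra $\R[G]$, with basis $(z^g)_{g\in G}$, is an integral domain. We write $u(1)$ for the sum of the coefficients of $u\in\R[G]$, and we identify a finitely supported distribution on $G$ with its generating function. Put
\[
U(G):=\{u/v:\ u,v\in\R[G],\ u(1)=v(1)=1\}.
\]
This multiplicative group is torsion-free. Indeed, $u^n=v^n$ gives $(u-v)\sum_{i<n}u^iv^{n-1-i}=0$, and the second factor is nonzero because its coefficients sum to $n$.

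\begin{lemma}[Behaviours add]
\label{lem:group}
Fix $\cA$. There are a torsion-free abelian group $G$, an element $\beta(s)\in G$ for every state $s$ of every MDP over $\cA$, and group homomorphisms $\rho_\alpha:G\to\R$ and $\psi_\alpha:G\to U(G)$, such that:
\begin{enumerate}
\item $\beta(s)=\beta(t)$ if and only if $s\sim t$;
\item $\beta(s,t)=\beta(s)+\beta(t)$ in a parallel product;
\item $\rho_\alpha(\beta(s))=r(s,\alpha)$ and $\psi_\alpha(\beta(s))=\sum_{s'}P(s'\mid s,\alpha)\,z^{\beta(s')}$.
\end{enumerate}
\end{lemma}

We identify $\min\sM$ with the set $E(\sM):=\beta(S)$, so that
\[
E(\sM\otimes\sN)=E(\sM)+E(\sN).
\]
Adding a constant to the reward is the same as taking a product with a one-state component, so it translates $E(\sM)$. In a torsion-free abelian group, $|E+E'|\ge|E|+|E'|-1$. Hence a component with two classes is prime, and every component has at least one factorization into primes.

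\section{Affine Chains and Token Rigidity}
\label{sec:rigid}

Lemma~\ref{lem:group} says that the next-state law depends multiplicatively on the state. This section classifies the chains with that property; rewards play no part in it. Fix a lattice $L\cong\Z^d$ and a homomorphism $\psi:L\to U(L)$.

\begin{definition}[Affine chain]
A \emph{$\psi$-chain} is a finite nonempty set $E\subset L$ with a stochastic matrix $P$ on $E$ whose rows $f_a:=\sum_{b\in E}P(a,b)z^b$ satisfy
\[
f_a/f_{a'}=\psi(a-a')\qquad(a,a'\in E).
\]
\end{definition}

A translate of a $\psi$-chain, with the same matrix, is a $\psi$-chain. So is a sum $E+E'$ of $\psi$-chains, with rows $f_{a+a'}:=f_af'_{a'}$. These rows are well defined because $\psi$ is a homomorphism. The sum describes the total of two independent chains, so its $n$-step laws are also products, and it is primitive when both summands are.

\begin{definition}[Token system]
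\label{def:token}
A \emph{token system} for $\psi$ consists of finite sets $X_1,\dots,X_p\subset L$ with $|X_j|\ge2$, called \emph{stations}, a permutation $\sigma$ of $\{1,\dots,p\}$, and a distribution $q_x$ on $X_{\sigma(j)}$ for each $x\in X_j$. Points of different stations are always treated as distinct. We require:
\begin{itemize}
\item[(T1)] for base points $x_j\in X_j$, the vectors $x-x_j$ with $1\le j\le p$ and $x\in X_j\setminus\{x_j\}$ form a basis of $L$;
\item[(T2)] $q_x/q_{x'}=\psi(x-x')\ne1$ for distinct $x,x'$ in one station;
\item[(T3)] for all large $n$, the $n$-step law $q^{(n)}_x$ from $x\in X_j$ has support $X_{\sigma^n(j)}$.
\end{itemize}
Call $k\in\N^p$ \emph{balanced} if it is constant on the cycles of $\sigma$. For balanced $k$, the \emph{population} $\Pop(k)$ is the chain on $\sum_jk_jX_j$ with rows
\[
f_{y_1+\dots+y_\ell}=q_{y_1}\cdots q_{y_\ell}.
\]
Here $k_jX_j$ is the $k_j$-fold sumset, and $k_j$ of the points $y_i$ belong to $X_j$.
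\end{definition}

By (T1), a point of $\Pop(k)$ is the same thing as a list of occupation numbers for $k_j$ indistinguishable tokens at each station $X_j$. The tokens move independently. By (T2) and (T3), every population is a primitive $\psi$-chain.

\begin{lemma}[Summands of populations]
\label{lem:summand}
Fix a token system. If $E$ and $E'$ are $\psi$-chains and the chain $E+E'$ is a translate of a population, then $E$ is a translate of a population.
\end{lemma}

\begin{theorem}[Token rigidity]
\label{thm:rigid}
Let $E_1,\dots,E_m$ be primitive twin-free $\psi$-chains, and suppose that the sets $E_i-E_i$ together generate $L$. Then $\psi$ is injective, and it has a token system for which every $E_i$ is a translate of a population.
\end{theorem}

The same token system serves all the chains. By (T1), it therefore describes every additive relation among their differences.

\section{Prime Factors and Counting Abstractions}
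\label{sec:ufd}

We now restore the rewards. Each cycle of $\sigma$ is a closed series wiring of open one-step components, in the sense of \citep[Section~5]{zhang}, and these loops supply the primes.

\begin{definition}[Carousel]
Take finite sets $X_1,\dots,X_c$ of size at least two, indexed modulo $c\ge1$, with a Markov kernel from each $X_j$ to $X_{j+1}$ and a reward on each $X_j$. Their \emph{carousel} is the component on $X_1\times\dots\times X_c$ with one token at each station. At each step all tokens move independently to the next station, and the reward is the sum of their rewards.
\end{definition}

\begin{theorem}[Unique factorization]
\label{thm:ufd}
Products and factors of retentive components are retentive. Every retentive component is equivalent to a product of primes, and these primes are unique up to order and equivalence.
\end{theorem}

The factors in this statement range over all finite components. In particular, allowing reducible or periodic factors, or factors with equal rows, produces no further factorizations. It also follows that, for retentive components, each of $\sM\otimes\sN\approx\sM'\otimes\sN$ and $\sM^{\otimes n}\approx\sM'^{\otimes n}$ (with $n\ge1$) implies $\sM\approx\sM'$.

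\begin{theorem}[Counting is the coarsest abstraction]
\label{thm:count}
Let $\Pi_1,\dots,\Pi_t$ be pairwise inequivalent retentive primes. Each $\Pi_i$ can be replaced by an equivalent carousel, with stations $X_{i,1},\dots,X_{i,c_i}$, so that the following holds for all $k_1,\dots,k_t\ge0$. Two states of $\bigotimes_i\Pi_i^{\otimes k_i}$ are bisimilar if and only if they place equally many tokens on each point of each station. Consequently,
\begin{equation}
\label{eq:size}
\Big|\min\bigotimes_{i=1}^t\Pi_i^{\otimes k_i}\Big|
=\prod_{i=1}^t\prod_{j=1}^{c_i}\binom{k_i+|X_{i,j}|-1}{k_i}.
\end{equation}
\end{theorem}

Thus a product of minimal retentive components is minimal exactly when no two of them share a prime factor.

\section{Pairwise Generation and Minimization}
\label{sec:pair}

The previous section describes the abstraction through factors that may be hidden. This section describes it using only the given transition tables.

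\begin{definition}[Pair move]
In $\sM_1\otimes\dots\otimes\sM_m$, with $m\ge2$, a \emph{pair move} chooses $i\ne j$ and replaces the coordinates $(s_i,s_j)$ by a state bisimilar to them in $\sM_i\otimes\sM_j$. The product is \emph{pairwise generated} if any two bisimilar states are joined by a sequence of pair moves.
\end{definition}

\begin{theorem}[Pairwise generation]
\label{thm:pair}
Every product of two or more retentive components is pairwise generated.
\end{theorem}

\begin{corollary}[Computing the coarsest abstraction]
\label{cor:alg}
A pairwise generated product is minimal if and only if every $\sM_i\otimes\sM_j$ with $i\ne j$ is minimal. If its data are rational, one can compute, in time polynomial in the total size of the tables of $\sM_1,\dots,\sM_m$, rational feature vectors $\varphi_i(u)$ for $u\in S_i$ such that
\[
s\sim t\iff\sum_{i=1}^m\varphi_i(s_i)=\sum_{i=1}^m\varphi_i(t_i).
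\]
\end{corollary}

The algorithm never enumerates the exponentially large product, and it does not need to find the primes.

\section{Extensions}
\label{sec:ext}

Pairwise generation uses only the additive shape of the sets $E(\sM_i)$. A single primitive twin-free matrix on each set fixes that shape, which gives the following extensions.

\subsection{Separately controlled components}

Give each $\sM_i$ its own action set $\cA_i$ and give the product the action set $\prod_i\cA_i$, as in \citep[Section~10.1]{zhang}. This is the product of Section~\ref{sec:prelim}, with each factor ignoring the other coordinates of the action.

\begin{theorem}[Product MDPs]
\label{thm:mdp}
Suppose that in each $\min\sM_i$ the graph of all possible transitions is strongly connected and aperiodic, and that any two states have different next-state laws under some action. Then the product MDP is pairwise generated, and the conclusions of Corollary~\ref{cor:alg} hold.
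\end{theorem}

Individual actions may be deterministic, may freeze the state, or may reset it.

\subsection{Continuous time}

A continuous-time reward chain has a generator in place of $P$. In a product the coordinates evolve independently and the rewards add. Bisimilarity is the coarsest partition for which the reward is constant on blocks and the generator preserves the space of block-constant functions \citep{buchholz}.

\begin{theorem}[Continuous-time products]
\label{thm:ct}
Every product of two or more irreducible finite continuous-time reward chains is pairwise generated, and the conclusions of Corollary~\ref{cor:alg} hold.
\end{theorem}

Kr\"uhner and Larsson \citep[Theorem~2.5]{kl} show that a two-dimensional affine process with a finite irreducible state space and no autonomous component lives on a discrete triangle. Rigidity identifies the finite irreducible lattice state spaces in every dimension.

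\begin{corollary}[State spaces of affine processes]
\label{cor:affine}
Consider an irreducible continuous-time chain on a finite set $E\subset\Z^d$. Suppose that, for every $u\ne0$, the rate of jumping from $a$ to $a+u$ is an affine function of $a\in E$. Then $E$ is affinely isomorphic to a product of discrete simplices $\{x\in\N^{d_j}:x_1+\dots+x_{d_j}\le k_j\}$.
\end{corollary}

\section{Scope and Limitations}

The results concern finite state spaces, independent dynamics, additive rewards and exact homomorphisms. We make no claim about approximate abstraction. A matrix with equal rows is a limit of twin-free matrices, so a quantitative version would need a separation parameter.

Unique factorization is proved for policy-closed components in discrete time. With controls and in continuous time we prove pairwise generation only. Corollary~\ref{cor:alg} computes the abstraction map; its image may still be exponentially large, as \eqref{eq:size} shows. Finally, the next section shows that the hypotheses cannot simply be dropped, but we do not classify the products of components that violate them.

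\section{Minimal Examples and Sharpness}
\label{sec:examples}

\subsection{Two-state components}

Let $\mathsf C(p,w)$ have states $\{0,1\}$ and reward $wx$ in state $x$, and let it change state with probability $p$. It is reducible for $p=0$, has equal rows for $p=\frac12$, and is periodic for $p=1$. Each of these values violates exactly one hypothesis.

\begin{proposition}[Three exceptional probabilities]
\label{prop:coins}
Let $\sM=\bigotimes_{i=1}^m\mathsf C(p,w_i)$, where the $w_i$ are positive integers and $m\ge2$.
\begin{enumerate}
\item If $p\notin\{0,\frac12,1\}$, then $\sM$ is minimal if and only if the $w_i$ are distinct.
\item If $p\in\{0,\frac12,1\}$, then deciding whether $\sM$ is not minimal is NP-complete. Moreover, for each $m\ge3$ there are weights for which $\sM$ is not minimal although every proper subproduct is.
\end{enumerate}
\end{proposition}

\subsection{Equal rows can destroy uniqueness}

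For a finite set $Z\subset\Z$, let $\mathsf D_Z$ draw its state uniformly from $Z$ at each step and pay that state as its reward. The polynomial identity used by Nakayama and Hashimoto \citep{nakayama} gives
\[
\mathsf D_{\{0,1\}}\otimes\mathsf D_{\{0,2,4\}}
\approx\mathsf D_{\{0,\dots,5\}}
\approx\mathsf D_{\{0,3\}}\otimes\mathsf D_{\{0,1,2\}}.
\]
The prime $\mathsf D_{\{0,3\}}$ is a factor of neither component on the left, since neither has two rewards that differ by $3$. The two sides therefore refine to different prime factorizations, although all the matrices are positive.

\subsection{A prime with two stations}

\begin{proposition}[Longer carousels are needed]
\label{prop:carousel}
Let $\Pi$ be the carousel with two stations $\{0,1\}$ and rewards $x$ and $2x$, in which a token flips with probability $\frac13$ whenever it moves. Then $\Pi$ is a minimal retentive prime, and $\Pi\otimes\Pi$ has nine bisimilarity classes.
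\end{proposition}

Exchanging the two copies of $\Pi$ leaves ten orbits. Theorem~\ref{thm:count} must therefore count tokens station by station.

\appendix

\section{Proofs}
\label{app}

For a lattice $L$, the Laurent polynomial ring $\R[L]$ has unique factorization, and its units are the nonzero multiples of the monomials $z^g$. We call its elements polynomials. The Newton polytope $\Newt u$ is the convex hull of the support of $u\ne0$, and $\Newt(uv)=\Newt u+\Newt v$. All polytopes have their vertices in the lattice, and a polytope is \emph{nontrivial} if it is not a point.

Support functions show that Minkowski addition is cancellative. They also show that if $B_i'\subset B_i$ and $\sum_iB'_i=\sum_iB_i$, then $B_i'=B_i$ for every $i$.

\subsection{Proof of Lemma~\ref{lem:invertible}}
\begin{proof}
Let $\widehat P$ be the matrix of $\min\sM$ and let $\phi$ be the quotient map. The pullback $\phi^*$ on functions is injective and satisfies $P\phi^*=\phi^*\widehat P$. Hence $\widehat P$ is invertible, and its rows are distinct. If $P^n$ is positive, so is $\widehat P^n$.
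\end{proof}

\subsection{Proof of Lemma~\ref{lem:group}}
\begin{proof}
Define torsion-free abelian groups by $G_0=0$ and $G_{n+1}=(\R\times U(G_n))^{\cA}$. Put $\beta_0(s)=0$ and
\[
\beta_{n+1}(s)=\Big(r(s,\alpha),\ \sum_{s'}P(s'\mid s,\alpha)z^{\beta_n(s')}\Big)_{\alpha\in\cA}.
\]
Let $\beta(s)=(\beta_n(s))_n\in\prod_nG_n$. The equality $\beta_n(s)=\beta_n(t)$ says that $n$ rounds of partition refinement do not separate $s$ from $t$. This proves the first claim. The second follows by induction on $n$, since rewards add and generating functions of independent sums multiply.

The elements $\beta(s)$ thus form a submonoid of $\prod_nG_n$. Let $G$ be the group of their differences. The right-hand sides in the third claim depend only on $\beta(s)$, by the first claim. They define monoid homomorphisms into $\R$ and $U(G)$, by the second. These homomorphisms extend to $G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:summand}}

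We first record two observations that will be used again.

\begin{itemize}
\item[(O1)] In a token system, the polynomials $q_x$ with $x\in X_j$ have no common irreducible factor, and their supports cover $X_{\sigma(j)}$.
\end{itemize}
Indeed, after division by one monomial they have degree at most one in the variables given by the basis (T1). Each is thus a unit or irreducible, and two associate nonunits would be proportional, hence equal, contrary to (T2). The covering follows from (T3).

\begin{itemize}
\item[(O2)] Let $C_1,\dots,C_p$ be nontrivial polytopes with linearly independent direction spaces. If $g+\sum_jk_jC_{\sigma(j)}\subset\sum_jk_jC_j$, then $k$ is balanced and $g=0$.
\end{itemize}
To see this, compare widths under a linear functional that is nonconstant on $C_{\sigma(j)}$ and constant on the other polytopes. This gives $k_j\le k_{\sigma(j)}$, so equality holds around each cycle. A polytope contains no other translate of itself, so $g=0$.

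\begin{proof}
Translate so that $E+E'=\Pop(k)$. Fix $a\in E$, $a'\in E'$ and a large $n$. The product of the $n$-step laws from $a$ and $a'$ is a product of polynomials $q_x^{(n)}$. Each of these is irreducible and has a whole station as its support, by (T1) and (T3). By unique factorization, the law from $a$ is $z^c$ times a subproduct, and the law from $a'$ is $z^{-c}$ times the remaining subproduct. After translating $E$ by $-c$ and $E'$ by $c$, we obtain
\[
E\supset\sum_jk'_jX_j,\qquad E'\supset\sum_jk''_jX_j,\qquad k'+k''=k.
\]

Any $b\in E$ is a point of $\sum_jk_jX_j$ minus a point of $\sum_jk''_jX_j$. It therefore has an expression $\sum_xn_xx$ with integer coefficients that sum to $k'_j$ on $X_j$, and this expression is unique by (T1). Given $x$, add to $b$ a point of $\sum_jk''_jX_j$ that has no token on $x$. The result lies in $\Pop(k)$, so $n_x\ge0$. Hence $E=\sum_jk'_jX_j$, and likewise $E'=\sum_jk''_jX_j$.

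By (T2), the rows of $E$ have the form $f_{y_1+\dots+y_\ell}=h\,q_{y_1}\cdots q_{y_\ell}$ for one fixed fraction $h$. By (O1), the $y_i$ can be chosen so that any given irreducible divides none of the $q_{y_i}$. Thus $h$ is a polynomial. So is the corresponding fraction $h'$ for $E'$, and $hh'=1$. It follows that $h=z^g$ for some $g$. All rows are supported in $E$, so (O1) gives
\[
g+\sum_jk'_j\conv X_{\sigma(j)}\subset\sum_jk'_j\conv X_j.
\]
By (O2), $k'$ is balanced and $g=0$. Therefore $E=\Pop(k')$.
\end{proof}

\subsection{Auxiliary transport of polytopes}

For an irreducible polynomial $\pi$, let $\ord_\pi$ denote its exponent in a nonzero fraction. For a linear functional $\xi$ on $L\otimes\R$, let $\deg_\xi u=\max_{\Newt u}\xi$, extended additively to fractions. The maps
\[
o_\pi(g):=\ord_\pi\psi(g),\qquad d_\xi(g):=\deg_\xi\psi(g)
\]
are additive in $g$. They extend to linear functionals on $L\otimes\R$ that vanish on $\ker\psi$.

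Let $B$ be a polytope. For $b\in B\cap L$, write $\psi(b)=u_b/v$ over a common denominator, with $u_b(1)=v(1)=1$. Let $w$ be a greatest common divisor of the $u_b$, scaled so that $w(1)=1$, and put $F_B:=v/w\in U(L)$. The polynomials $F_B\psi(b)$ have coefficient sum one and no common irreducible factor. Define $\Gamma B$ to be the convex hull of all their supports. Then
\begin{equation}
\label{eq:transport}
\ord_\pi F_B=-\min_Bo_\pi,
\qquad
\max_{\Gamma B}\xi=\deg_\xi F_B+\max_Bd_\xi .
\end{equation}
The fraction $F_B$ is determined up to a factor $z^g$, and $\Gamma B$ up to the corresponding translation. We call this choice a \emph{normalization}.

\begin{lemma}[Transport]
\label{lem:transport}
The operation $\Gamma$ has the following properties.
\begin{enumerate}
\item Up to translation, $\Gamma(B+C)=\Gamma B+\Gamma C$, and $\Gamma B$ depends only on the translation class of the image of $B$ in $(L/\ker\psi)\otimes\R$.
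\item If $\psi$ is injective and $B$ is nontrivial, then $\Gamma B$ is nontrivial.
\item Let $F\in U(L)$, and suppose that $F\psi(b)$ is a polynomial for every lattice point $b$ of $B_1+\dots+B_\ell$. Then $h:=F/\prod_iF_{B_i}$ is a polynomial, and the convex hull of the supports of these $F\psi(b)$ is $\Newt h+\sum_i\Gamma B_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Minima and maxima of linear functionals add under Minkowski sums and are attained at lattice points. Together with \eqref{eq:transport}, this proves the first claim; note that $\Gamma$ takes points to points.

If $\Gamma B$ is a point, all the polynomials $F_B\psi(b)$ equal the same monomial. Then $\psi$ is constant on $B\cap L$, which proves the second claim.

For the third, the hypothesis gives $\ord_\pi F\ge-\sum_i\min_{B_i}o_\pi=\sum_i\ord_\pi F_{B_i}$, so $h$ is a polynomial. Both polytopes in the claim have support function $\deg_\xi F+\sum_i\max_{B_i}d_\xi$.
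\end{proof}

Let $\Psi$ be the $\R$-algebra homomorphism from $\R[L]$ to its fraction field given by $z^g\mapsto\psi(g)$. The linear map $\theta_Bu:=F_B\Psi(u)$ sends polynomials supported in $B$ to polynomials supported in $\Gamma B$. Put
\[
\theta_B^n:=\theta_{\Gamma^{n-1}B}\circ\dots\circ\theta_{\Gamma B}\circ\theta_B.
\]
Since $F_{B+g}$ is a monomial multiple of $F_B/\psi(g)$, changing the normalizations, or translating $B$ and $b$ together, only multiplies $\theta_B^nz^b$ by a monomial.

\subsection{Proof of Theorem~\ref{thm:rigid}}

We begin with the case in which $\psi$ is known to be injective.

\begin{proposition}
\label{prop:injective}
Suppose that $\psi$ is injective, that $E$ is a primitive $\psi$-chain, and that $E-E$ generates $L$. Then $E$ is a translate of a population of some token system for $\psi$.
\end{proposition}

\begin{proof}
If $L=0$, use the empty token system. Otherwise let $Q=\conv E$, and let $F=f_a/\psi(a)$, which does not depend on $a\in E$. Fix $n_0$ such that $P^n$ is positive for $n\ge n_0$.

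\emph{Step 1: every lattice point spreads over $Q$.}
The functionals $o_\pi$ and $d_\xi$ are linear. Hence $F\psi(b)$ is a polynomial supported in $Q$ for every $b\in Q\cap L$, because this is true for $b\in E$. The map $\theta u:=F\Psi(u)$ therefore preserves the polynomials supported in $Q$. For $a\in E$, the polynomial $\theta^nz^a$ is the $n$-step law from $a$.

Given $b\in Q\cap L$, write $Nb=a_1+\dots+a_N$ with $N\ge1$ and $a_i\in E$. The identity $(\theta^nz^b)^N=\prod_i\theta^nz^{a_i}$ holds for $n=0$, and applying $F^N\Psi$ carries it from $n$ to $n+1$. Taking Newton polytopes gives
\begin{equation}
\label{eq:spread}
\Newt\theta^nz^b=Q\qquad(b\in Q\cap L,\ n\ge n_0).
\end{equation}

\emph{Step 2: longest packings.}
A \emph{packing} is a tuple $(B_1,\dots,B_\ell)$ of nontrivial polytopes with $\sum_iB_i\subset Q$. The tuple $(Q)$ is a packing. The length $\ell$ is bounded, because the sum of the coordinate widths is additive and is at least one on each $B_i$. Consider a packing of the greatest possible length.

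By Lemma~\ref{lem:transport}, $\Newt h+\sum_i\Gamma B_i\subset Q$, where $h=F/\prod_iF_{B_i}$, and each $\Gamma B_i$ is nontrivial. Since $\ell$ is greatest, $h$ is a monomial, which we absorb into the normalization of $F_{B_1}$. Then $(\Gamma B_i)_i$ is again a longest packing, and $\theta\prod_iu_i=\prod_i\theta_{B_i}u_i$ whenever $u_i$ is supported in $B_i$. Repeating this gives
\[
\theta^nz^{b_1+\dots+b_\ell}=\prod_i\theta^n_{B_i}z^{b_i}
\qquad(b_i\in B_i\cap L).
\]
For $n\ge n_0$, equation \eqref{eq:spread} now yields
\begin{equation}
\label{eq:fill}
Q=\sum_i\Newt\theta_{B_i}^nz^{b_i}\subset\sum_i\Gamma^nB_i\subset Q,
\end{equation}
so both inclusions are equalities.

Call a polytope a \emph{tile} if some translate of it belongs to a longest packing. There are finitely many tiles up to translation, and $\Gamma$ takes tiles to tiles. They have three properties.
\begin{itemize}
\item[(a)] A tile contains no sum of two nontrivial polytopes.
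\item[(b)] If $B$ is a tile, $b\in B\cap L$ and $n\ge n_0$, then $\Newt\theta^n_Bz^b=\Gamma^nB$.
\item[(c)] If tiles $B$ and $B'$ contain translates of the same nontrivial polytope $C$, then $\Gamma^nB$ and $\Gamma^nB'$ are translates for $n\ge n_0$.
\end{itemize}
Property (a) holds because the packing is longest, and (b) follows from \eqref{eq:fill}. For (c), replace $B$ in its packing by the translate of $C$. The new packing is also longest. Apply \eqref{eq:fill} to both packings and cancel the other members. This shows that $\Gamma^nB$ is a translate of $\Gamma^nC$, and the same argument applies to $B'$.

\emph{Step 3: periodic tiles are independent simplices.}
Let $C_1,\dots,C_p$ represent the translation classes of tiles that are periodic under $\Gamma$. Normalize so that $\Gamma C_j=C_{\sigma(j)}$, where $\sigma$ is a permutation. Put
\[
X_j=C_j\cap L,\qquad q_x=F_{C_j}\psi(x),\qquad q_x^{(n)}=\theta^n_{C_j}z^x\qquad(x\in X_j).
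\]
The polynomial $q_x$ is supported in $X_{\sigma(j)}$ and has coefficient sum one, although we do not yet know that its coefficients are nonnegative. Condition (T2) holds by injectivity. By (a), each $q_x$ is a monomial or is irreducible.

No two of the irreducible $q_x$ are associate. Suppose that $q_{x'}=z^gq_x$ for two of them. If $x$ and $x'$ lie in stations $j\ne j'$, then $C_{\sigma(j)}$ and $C_{\sigma(j')}$ both contain a translate of $\Newt q_x$. By (c), $\sigma^{n+1}(j)=\sigma^{n+1}(j')$ for large $n$, which is impossible. If $x\ne x'$ lie in the same station $j$, then $g\ne0$ by (T2). By convexity, $C_{\sigma(j)}$ then contains $\Newt q_x+[0,g]$, contrary to (a).

Call a nonzero integer family $(n_x)$ a \emph{relation} if $\sum_{x\in X_j}n_x=0$ for every $j$ and $\sum_xn_xx=0$. Suppose that a relation exists. Applying $\psi$ gives $\prod_xq_x^{n_x}=1$. By the preceding paragraph and unique factorization, $q_x$ is a monomial $z^{\tau(x)}$ whenever $n_x\ne0$. Here $\tau(x)$ belongs to the next station, and $\tau$ is injective by (T2). Assigning the coefficient $n_x$ to $\tau(x)$ therefore produces another relation. By iteration, if $n_x\neq0$ then $q_x^{(n)}$ is a monomial for every $n$. This contradicts (b).

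There is thus no relation. Each $C_j$ is a simplex with vertex set $X_j$, and the direction spaces of these simplices are linearly independent.

\emph{Step 4: the chain is a population.}
Apply a large power of $\Gamma$ to a longest packing. Its members become periodic, and their sum is $Q$ by \eqref{eq:fill}. After translating the chain $E$, we have $Q=\sum_jk_jC_j$, and these summands form a longest packing. Step~2 gives $F=z^g\prod_jF_{C_j}^{k_j}$ and $g+\sum_jk_jC_{\sigma(j)}\subset Q$. By (O2), $k$ is balanced and $g=0$. Consequently,
\begin{equation}
\label{eq:tokens}
\theta^nz^{y_1+\dots+y_\ell}=q^{(n)}_{y_1}\cdots q^{(n)}_{y_\ell}
\end{equation}
whenever $k_j$ of the $y_i$ belong to $X_j$ for each $j$.

The vertices of $Q$ are exactly the points $a=\sum_jk_jx_j$ with $x_j\in X_j$, and they belong to $E$. For such $a$ and $n\ge n_0$, the polynomial $\theta^nz^a$ has support $E$. Hence $E\subset\sum_jk_jX_j$ by \eqref{eq:tokens}. Since $E-E$ generates $L$, Step~3 shows that every $k_j$ is positive and that (T1) holds.

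Next we prove nonnegativity. Give each point of each station its own variable. By (T1), polynomials supported in $\sum_jk_jX_j$ correspond, coefficient by coefficient, to forms of multidegree $k$ in these variables. Each $q_x$ becomes a linear form. For a vertex $a$, the form $f_a=\prod_jq_{x_j}^{k_j}$ has nonnegative coefficients. Setting all variables outside station $\sigma(j)$ equal to one shows that $q_{x_j}^{k_j}$ does too. Write $q_{x_j}=\sum_ic_it_i$. The $c_i$ sum to one, so we may assume $c_1>0$. For $i\ne1$, the coefficient of $t_1^{k_j-1}t_i$ in $q_{x_j}^{k_j}$ is $k_jc_1^{k_j-1}c_i$, so $c_i\ge0$. As $x_j$ was arbitrary, every $q_x$ is a distribution.

Property (b) now gives (T3). For large $n$, the right-hand side of \eqref{eq:tokens} therefore has support $\sum_jk_jX_j$, so this set equals $E$. The case $n=1$ of \eqref{eq:tokens} identifies the chain with $\Pop(k)$.
\end{proof}

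\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The sum $E=\sum_iE_i$ is a primitive $\psi$-chain whose differences generate $L$. If $\psi$ is injective, the theorem follows from Proposition~\ref{prop:injective} and Lemma~\ref{lem:summand}. This includes the case $L=0$. We argue by induction on the rank of $L$, and suppose for a contradiction that $K:=\ker\psi$ is nonzero.

The quotient $\bar L=L/K$ embeds in $U(L)$. It is therefore torsion-free, and is a lattice of smaller rank. Bars will denote images in this quotient. Reduction modulo $K$ preserves coefficient sums, so $\psi$ induces a homomorphism $\bar\psi:\bar L\to U(\bar L)$.

Since $E_i$ is twin-free, no two of its points differ by an element of $K$. Thus $\bar E_i$ is a $\bar\psi$-chain with the same matrix as $E_i$. By induction, $\bar E$ is a translate of $\Pop(k)$ for a token system with stations $Y_j\subset\bar L$, permutation $\sigma$ and laws $q_y$. Every $k_j$ is positive, because $\bar E-\bar E$ generates $\bar L$.

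Choose a lift in $L$ of each point of $Y_j$. Let $C_j$ be the convex hull of these lifts, and put $B_j=\Gamma C_j$. Let $Q=\conv E$ and $F=f_a/\psi(a)$ for $a\in E$. By linearity of $o_\pi$ and $d_\xi$, the fractions $F\psi(b)$ with $b\in Q\cap L$ are polynomials supported in $Q$. Their supports cover $E$, since $E$ is primitive. By Lemma~\ref{lem:transport}(3), $\Gamma Q$ is a Minkowski summand of $Q$. Moreover, $Q$ and $\sum_jk_jC_j$ have the same image up to translation. Lemma~\ref{lem:transport}(1) therefore gives a polytope $D$ with
\begin{equation}
\label{eq:lift}
Q=D+\sum_jk_jB_j.
\end{equation}

As $x$ ranges over the lifts of $Y_j$, the reductions of the polynomials $F_{C_j}\psi(x)$ are nonzero and have the same ratios as the $q_{\bar x}$. By (O1), they equal $wq_{\bar x}$ for a single polynomial $w$, and $\bar B_j$ contains a translate of $\conv Y_{\sigma(j)}$. But $\bar Q$ is itself a translate of $\sum_jk_j\conv Y_{\sigma(j)}$, since $k$ is balanced. Reducing \eqref{eq:lift} thus shows that $\bar D$ is a point and that $\bar B_j$ is a translate of $\conv Y_{\sigma(j)}$.

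The edge directions of a Minkowski sum are exactly those of its summands. Compare \eqref{eq:lift} with $Q=\sum_i\conv E_i$. Every edge of $D$ or of $B_j$ is parallel to a nonzero difference of two points of some $E_i$, so no such edge collapses in the quotient. A face of $D$ or $B_j$ whose image is a point is therefore itself a point. In particular, $D$ is a point.

Each vertex of $B_j$ maps to a lattice point of $\bar B_j$, which is a vertex of $\bar B_j$ by (T1). The preimage in $B_j$ of a vertex is a face, and hence a single point. So $B_j$ has at most $|Y_{\sigma(j)}|$ vertices. It follows that
\[
\rank L=\dim Q\le\sum_j\dim B_j\le\sum_j(|Y_j|-1)=\rank\bar L<\rank L,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ufd} and~\ref{thm:count}}
\begin{proof}
Let $\sM_1,\dots,\sM_m$ be retentive, and apply Lemma~\ref{lem:group} with one action. Let $L\subset G$ be generated by the differences within the sets $E(\sM_i)$. It is a lattice. Two rows of $\min\sM_i$ are supported in the same coset of $L$, so $\psi$ maps $L$ into $U(L)$. After translation into $L$, each $E(\sM_i)$ is a primitive twin-free $\psi$-chain.

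Theorem~\ref{thm:rigid} shows that $\psi$ is injective on $L$, and gives a token system for which $E(\sM_i)$ is a translate of $\Pop(k^i)$. Every entry of $k^*:=\sum_ik^i$ is positive, since the differences generate $L$.

For each cycle $O$ of $\sigma$, let $\Pi_O$ be the carousel on the stations in $O$, with kernels $q$ and rewards $\rho(x)$. For balanced $k$, put $\Pi^k=\bigotimes_O\Pi_O^{\otimes k_O}$, where $k_O$ is the value of $k$ on $O$. Let $\Sigma$ send a state of $\Pi^k$ to the sum of its token positions. This is a homomorphism onto $\Pop(k)$ with reward $\rho$. Translation changes $\rho$ by a constant, so
\[
\sM_i\approx\Pi^{k^i}.
\]

We claim that $\beta-\Sigma$ is constant on the states of $\Pi^k$. Suppose first that $k=Nk^*$. Then $\Pop(k)+g$ is the chain $E((\sM_1\otimes\dots\otimes\sM_m)^{\otimes N})$ for some $g\in G$. After $\rho(g)$ is added to the reward of $\Pi^k$, the map $\Sigma+g$ is a homomorphism onto this minimal component, and so equals the behaviour map. Shifting the reward translates $\beta$, which proves the claim in this case. For general $k$, choose $N$ with $Nk^*\ge k$, append a fixed state of $\Pi^{Nk^*-k}$, and use the additivity of $\beta$ and $\Sigma$.

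By the claim and (T1), two states of $\Pi^k$ are bisimilar exactly when their occupation numbers agree, and the chain $E(\Pi^k)$ is a translate of $\Pop(k)$. This chain is primitive, and it is twin-free because $\psi$ is injective on $L$. Hence $\Pi^k$ is retentive. Different balanced vectors give sets that are not translates of each other, so they give inequivalent components.

Now suppose that $\Pi^k\approx\sN\otimes\sN'$, where $\sN$ and $\sN'$ are arbitrary components. The chain $E(\sN)+E(\sN')$ is a translate of $\Pop(k)$. Both summands thus lie in cosets of $L$ and are translates of $\psi$-chains. By Lemma~\ref{lem:summand}, $\sN\approx\Pi^{k'}$ for a balanced $k'$.

We have shown that $k\mapsto\Pi^k$ embeds the free commutative monoid on the cycles of $\sigma$ in the monoid of components. Its image contains every $\sM_i$, consists of retentive components, and is closed under taking factors. The primes in the image are therefore exactly the $\Pi_O$, and factorization in the image is unique. Since the family $(\sM_i)$ was arbitrary, this proves Theorem~\ref{thm:ufd}.

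For Theorem~\ref{thm:count}, apply the construction to $\Pi_1,\dots,\Pi_t$. These primes are equivalent to distinct carousels $\Pi_O$, whose products were described above. Formula \eqref{eq:size} counts the possible occupation numbers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
\begin{proof}
Use the token system of the preceding proof. The classes of $\sM_i$ correspond to all placements of $k^i_j$ tokens on each station $X_j$. By Lemma~\ref{lem:group} and (T1), two states $s$ and $t$ of the product are bisimilar exactly when their total occupation numbers agree.

At each station $X_j$, list the token positions in slots, of which $k_j^i$ belong to component $i$. If $s\sim t$, their lists differ by a permutation at each station, and hence by a sequence of transpositions. A transposition within one component changes no class. A transposition between components $i$ and $i'$ preserves $\beta(s_i)+\beta(s_{i'})$. Every placement is realized by a state, so this transposition is realized by a pair move.

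These moves lead from $s$ to a state that is bisimilar to $t$ in each coordinate. Replacing one coordinate by a bisimilar state is also a pair move, which completes the sequence.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alg}}
\begin{proof}
Pair moves preserve bisimilarity. A pair move that changes the state exists exactly when some two-component subproduct is not minimal. This proves the first assertion.

Let $V=\bigoplus_i\Q^{S_i}$, with basis $(e_{i,u})$, and put $e(s)=\sum_ie_{i,s_i}$. Let $W\subset V$ be spanned by the vectors
\[
e_{i,u}+e_{j,v}-e_{i,u'}-e_{j,v'},
\qquad i\ne j,\quad (u,v)\sim(u',v')\text{ in }\sM_i\otimes\sM_j.
\]
If $s\sim t$, pairwise generation gives $e(s)-e(t)\in W$. Conversely, if $e(s)-e(t)\in W$, then a positive integer multiple of it is an integer combination of the displayed vectors. The group homomorphism $e_{i,u}\mapsto\beta(u)$ annihilates those vectors. Since $G$ is torsion-free, $\beta(s)=\beta(t)$.

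Partition refinement on the $\binom m2$ pairs lists the displayed vectors in polynomial time. Gaussian elimination then produces a rational matrix $\Lambda$ with kernel $W$. Take $\varphi_i(u)=\Lambda e_{i,u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mdp}}
\begin{proof}
Bisimilarity in any subproduct depends only on the classes of the coordinates, so we may assume that each $\sM_i$ is minimal. Write $P_{i,\alpha}$ for its transition matrices. Choose a distribution $\lambda_i$ on $\cA_i$ with full support such that
\[
P_i^*:=\sum_{\alpha\in\cA_i}\lambda_i(\alpha)P_{i,\alpha}
\]
is twin-free. This is possible because each pair of states excludes only a proper affine subset of the simplex of distributions. The graph hypothesis makes $P_i^*$ primitive.

Add one action $*$ to $\prod_i\cA_i$, under which $\sM_i$ has matrix $P_i^*$ and reward zero. In any subproduct with distinct indices, the matrix of $*$ is a convex combination of the matrices of the old actions. Bisimilarity in these subproducts is therefore unchanged.

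Apply Lemma~\ref{lem:group} to the enlarged action set, and apply Theorem~\ref{thm:rigid} to $\psi_*$ on the lattice generated by the differences within the sets $E(\sM_i)$. These sets are then translates of populations of one token system. The proofs of Theorem~\ref{thm:pair} and Corollary~\ref{cor:alg} now apply unchanged. The algorithm needs only the actions $\cA_i\times\cA_j$ when it treats the pair $(i,j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ct}}
\begin{proof}
Let $R_i$ be the generators, and choose $\tau>0$ with $\tau\sum_i\|R_i\|_\infty<\log2$. The generator $R$ of any subproduct satisfies $\|\tau R\|_\infty<\log 2$. The exponential and logarithmic series then show that $R$ and $e^{\tau R}$ have the same invariant subspaces. They therefore define the same bisimilarity.

The matrix $e^{\tau R}$ is the tensor product of the corresponding matrices $e^{\tau R_i}$, which are positive and invertible. Lemma~\ref{lem:invertible} and Theorem~\ref{thm:pair} give pairwise generation. In the algorithm of Corollary~\ref{cor:alg}, the relations for each pair are computed by partition refinement on the rational generator itself.
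\end{proof}

\subsection{Proof of Corollary~\ref{cor:affine}}
\begin{proof}
Translate so that $0\in E$, and let $L\subset\Z^d$ be generated by $E$. Let $f_a$ be the law at time one from $a$. The sum of $N$ independent copies of the chain jumps by $u$ at a rate that depends only on that sum, because the rates are affine. The sum is thus a Markov chain, and for fixed $N$ the product $f_{a_1}\cdots f_{a_N}$ depends only on $a_1+\dots+a_N$. Hence
\[
\psi\Big(\sum_i(a_i-a_i')\Big):=\prod_if_{a_i}/f_{a'_i}
\]
is a well-defined homomorphism from $L$ to $U(L)$. The time-one matrix is positive and invertible, so it makes $E$ a primitive twin-free $\psi$-chain. By Theorem~\ref{thm:rigid}, $E$ is a translate of $\sum_jk_jX_j$. This set has the stated form in the basis (T1).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coins}}
\begin{proof}
For $p\notin\{0,\frac12,1\}$, the transition matrix is positive and invertible. A pair with different weights has four different rewards and is minimal. A pair with equal weights is not minimal, by symmetry. Theorem~\ref{thm:pair} and Corollary~\ref{cor:alg} give the first claim.

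For $p\in\{0,\frac12,1\}$, the total reward $w\cdot x$ is itself a homomorphism. In the three cases it stays fixed, is resampled independently of $x$, or becomes $\sum_iw_i-w\cdot x$. Thus $x\sim y$ exactly when $w\cdot x=w\cdot y$. The product fails to be minimal exactly when two disjoint nonempty sets of indices have equal total weight. Deciding this for positive integers written in binary is NP-complete \citep{woeginger}.

Finally, take $w=(1,2,4,\dots,2^{m-2},2^{m-1}-1)$. A nonzero relation $\sum_i\varepsilon_iw_i=0$ with $\varepsilon_i\in\{-1,0,1\}$ must use the last weight. That weight is the sum of all the others, so such a relation exists and must use every weight.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:carousel}}
\begin{proof}
The four states have rewards $0,1,2,3$, so $\Pi$ is minimal. Its matrix is the tensor square of a positive matrix with eigenvalues $1$ and $\frac13$, composed with the exchange of coordinates. It is positive and has eigenvalues $1,\frac13,-\frac13,\frac19$. By Lemma~\ref{lem:invertible}, $\Pi$ is retentive.

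By \eqref{eq:size}, a retentive component with four classes that is not prime is equivalent either to a product of two inequivalent two-state components or to the cube of one. In both cases its minimal quotient has eigenvalues $1,\lambda,\mu,\lambda\mu$, with $\mu=\lambda^2$ for the cube. None of $\frac13,-\frac13,\frac19$ is the product of the other two, so $\Pi$ is prime.

The carousel supplied for $\Pi$ by Theorem~\ref{thm:count} has either one station of size four or two stations of size two. By \eqref{eq:size}, $\Pi\otimes\Pi$ then has ten or nine classes, respectively. Counting tokens in the given presentation is a homomorphism onto nine states, so there are nine.
\end{proof}

\end{document}
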